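\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TPR}{\mathrm{TPR}}

\title{The Price of Failing Gracefully: False Discovery Control for Absolute Abundances Without Scale Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequence count data determine log-fold changes in absolute abundance only up to a common shift. Gu, Chiaromonte and Silverman (2025) recover the shift by assuming that the modal taxon is unchanged, and report that their method fails gracefully when this assumption is wrong. We determine how far such a property can be pushed. Call a procedure \emph{graceful} if it controls the false discovery rate at level $\alpha$ for every system, whatever the shift. For estimates with independent Gaussian errors of known common variance, we construct a randomized procedure that is graceful in finite samples. When the log-fold changes are drawn independently from a fixed distribution whose only atom is at zero, its limiting power equals that of the best procedure that knows the shift, even if most taxa change. We then prove sharp lower bounds on how dispersed the effects must be. Let there be $D$ taxa, let a fixed fraction have effects drawn from a bounded, piecewise continuous, compactly supported density $h$, and let the standard error $\sigma=D^{-o(1)}$ satisfy $\sigma\sqrt{\log D}\to0$. If $\alpha\sqrt{\log D}/\sigma$ has a positive finite limit, then full power is attainable exactly when this limit is at least $2\pi\|h\|_\infty$. If all changed taxa share one effect size, no graceful procedure has power above $2\alpha$ at any sequencing depth.
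\end{abstract}

\section{Introduction}

Microbiome surveys and gene expression studies are used to find the taxa, or genes, whose amounts differ between two conditions. Sequencing measures proportions, and the total amount in each sample is lost. A community in which one fifth of the taxa double therefore yields the same data as one in which the other four fifths are halved. Scale-Reliant Inference (SRI) treats this as a problem of partial identification: the vector of log-fold changes (LFCs) is known only up to a common shift (Nixon et al., 2022).

The usual response is an assumption that determines the shift. Gu, Chiaromonte and Silverman (2025) assume that the distribution of LFCs has its mode at zero, and prove that the resulting estimator, Sparse SSRV, is consistent. They also make three claims that their theory does not quantify. The method is said to ``fail gracefully'', keeping the false discovery rate (FDR) under control when the assumption is false. The assumption is said to be diagnosable from the estimated LFCs. Inference is said to remain valid when most taxa change, if their effects are ``sufficiently dispersed''.

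The first claim would be a much stronger guarantee than consistency, and it may seem unattainable, since any given taxon is unchanged under some value of the shift. But FDR is a property of a list. A shift can make many entries of a list false only if those entries share the same LFC, and ties among LFCs do not depend on the shift. A list that demonstrably contains no large tie is safe under every scale.

We turn this observation into four results. First, we construct procedures that control FDR in finite samples with no assumption on scale or sparsity, one for multinomial counts and one for Gaussian LFC estimates with known common variance. Second, in the Gaussian model we find the exact limit of the optimal power for every fixed LFC distribution whose unique heaviest atom is at zero. If there is no other atom, dropping all scale assumptions costs nothing in the limit. Third, for small standard errors and small FDR levels, we find the dispersion that full power requires, including the constant. Fourth, for strong, uniformly distributed effects in a minority of taxa, we find the optimal power up to constant factors, however narrow their range. One procedure without tuning parameters attains all three optima. To our knowledge, these are the first optimal power results for differential abundance that impose no identifying assumption for validity.

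Section~\ref{sec:overview} sets up the problem, and Section~\ref{sec:review} reviews earlier work and the limits of any diagnostic. Section~\ref{sec:graceful} gives the procedures and their optimality. Section~\ref{sec:dispersion} gives the dispersion thresholds, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Supplementary Section.

\section{An Overview of Scale Ambiguity and False Discoveries}\label{sec:overview}

Let $W_{dn}>0$ be the absolute abundance of taxon $d\le D$ in sample $n\le N$, and let $W^{\parallel}_{dn}=W_{dn}/\sum_{d'}W_{d'n}$. The LFC $\theta_d$ is the mean of $\log W_{dn}$ over cases minus its mean over controls. Defining $\theta^{\parallel}_d$ in the same way from $W^{\parallel}$ gives
\[
\theta=\theta^{\parallel}+\theta^{\perp}\mathbf 1_D
\]
for a scalar $\theta^{\perp}$. The law of the data depends on $W$ only through $W^{\parallel}$.

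A procedure reports a possibly randomized list $R\subseteq\{1,\dots,D\}$. Put
\[
\FDP_c=\frac{|\{d\in R:\theta_d=c\}|}{|R|\vee1},\qquad
\TPR(R)=\E\,\frac{|\{d\in R:\theta_d\ne0\}|}{|\{d:\theta_d\neq0\}|\vee1}.
\]
The FDR is $\E\,\FDP_0$, and the true positive rate (TPR) is our measure of power.

\begin{definition}
A procedure is \emph{graceful} at level $\alpha\in(0,1)$ if its FDR is at most $\alpha$ for every system, sparse or not.
\end{definition}

Multiplying all case samples by $e^{-c}$ replaces $\theta$ by $\theta-c\mathbf 1_D$ and leaves the law of the data unchanged. A procedure is therefore graceful if and only if
\begin{equation}\label{eq:allc}
\E\,\FDP_c\le\alpha\qquad\text{for every system and every }c\in\R .
\end{equation}
By averaging, \eqref{eq:allc} also holds when $\theta$ is random.

Our main results use the Gaussian model
\begin{equation}\label{eq:model}
X_d=\theta_d-\theta^{\perp}+\xi_d,\qquad \xi_d\overset{\text{iid}}{\sim}\mathcal N(0,1),\qquad (\theta,\theta^\perp)\in\R^D\times\R,\quad D\ge3 .
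\end{equation}
This is the usual idealization of estimated compositional LFCs, in units of their standard error. Validity is always required for all $(\theta,\theta^\perp)$. Power is evaluated with $\theta^\perp$ nonrandom and
\begin{equation}\label{eq:G}
\theta_d\overset{\text{iid}}{\sim}G=\pi_0\delta_0+(1-\pi_0)H,\qquad H(\{0\})=0,
\end{equation}
where $\pi_0\in(0,1)$ is fixed. This is the point-mass case of the model of Gu et al.\ (2025), the case in which false discoveries exist. We write $\Phi$ for the standard normal law, $P_c=\mathcal N(c,1)$ and $F=G*\Phi$. For two distributions, $\|F-F'\|_\infty$ is the largest difference between their distribution functions.

\section{Reviewing Identifying Assumptions and Their Limits}\label{sec:review}

\paragraph{Assuming a reference set or a majority}
Existing guarantees for absolute abundance start from an assumption that says which taxa are unchanged. Brill, Amir and Heller (2022) use a reference set. Wang (2023) shows that a large reference set is needed to identify the individual hypotheses. LinDA (Zhou et al., 2022) subtracts an estimated mode and has asymptotic FDR control under sparsity. ANCOM (Mandal et al., 2015) recognizes unchanged taxa through ties among their LFCs, but again as a means of identification. Surveying this area, Bhaduri, Ma and Janson (2025) note that the methods they consider all need some form of sparsity.

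Work on the empirical null is similar in this respect. In model \eqref{eq:model}, Kotekal and Gao (2024) and Wang, Chai and Gao (2026) find optimal estimates and intervals for the shift when a majority of the effects vanish. Roquain and Verzelen (2022) also assume a null majority and allow arbitrary non-null distributions. They show that FDR control in dense systems is incompatible with matching an oracle uniformly over sparse ones. We drop the majority assumption and ask at which distributions the oracle can still be matched.

\paragraph{Relying on a diagnostic}
Shifting $\theta$ changes its mode without changing the data, so the data cannot show that the mode is zero. This has three immediate consequences.

\begin{proposition}\label{prop:limits}
The following hold in model \eqref{eq:model} and in every model in which the law of the data depends only on $W^\parallel$.
\begin{enumerate}
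\item[(a)] A test of $\theta_d=0$ that has level $\alpha$ for every system has power at most $\alpha$.
\item[(b)] Suppose each reported taxon is given a sign, and the expected proportion of wrong signs is at most $\alpha$ for every system. Then $P(R\ne\emptyset)\le2\alpha$.
\item[(c)] If $\theta$ takes only the distinct values $c_1,\dots,c_J$, then $\sum_j\E\,\FDP_{c_j}=P(R\ne\emptyset)$. Hence a graceful procedure has $P(R\neq\emptyset)\le J\alpha$.
\end{enumerate}
\end{proposition}

Take the two communities of the Introduction. If a method makes discoveries with probability $0.99$ and has FDR $0.05$ in the first, then by (c) it has FDR $0.94$ in the second. No method with useful power on all sparse systems can be graceful. The question is what can be done when the effects vary.

\paragraph{Tools from earlier work}
Our procedure optimizes over a confidence band for the distribution of the data, as in Donoho (1988) and Ignatiadis and Wager (2022). We analyze it with Fourier kernels of the kind Jin (2008) uses to estimate a null proportion. Optimal FDR control with a known null, and its need for randomization, are studied by Heller and Rosset (2021) and Nie and Wu (2023). Gao, Hu and Zhao (2026) control the FDR of one list at many one-sided thresholds when the locations are identified. Our lower bounds use lattice smoothing of Gaussians (Micciancio and Regev, 2007) and approximation by finite Gaussian mixtures (Ma, Wu and Yang, 2024). We prove the versions that we need.

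\section{Graceful Procedures}\label{sec:graceful}

\subsection{Deep Sequencing}

We begin with the multinomial model of Gu et al.\ (2025), in which $Y_{\cdot n}\sim\text{Multinomial}(\lambda_n,W^{\parallel}_{\cdot n})$ and $\lambda=\min_n\lambda_n$ tends to infinity first. Let $C_d$ be the set of values of $\theta_d^\parallel$ compatible with
\[
|W^\parallel_{dn}-Y_{dn}/\lambda_n|\le\{\log(4DN\lambda_n/\alpha)/(2\lambda_n)\}^{1/2},\qquad n=1,\dots,N .
\]
Report the taxa whose set $C_d$ meets no other, provided there are at least $2/\alpha$ of them. Otherwise report nothing.

\begin{proposition}\label{prop:deep}
This procedure is graceful at every depth. Fix a system in which at least two taxa are unchanged, at least $2/\alpha$ are changed, and the nonzero LFCs are distinct. Then $P(R=\{d:\theta_d\ne0\})\to1$ as $\lambda\to\infty$.
\end{proposition}

In this regime, validity needs no assumption about the mode. The problem is harder when the noise does not vanish, because neighboring LFCs can then no longer be told apart.

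\subsection{Bounding the Largest Hidden Tie}\label{sec:procedure}

In model \eqref{eq:model}, let $\hat F$ be the empirical distribution of the $X_d$, and put
\[
\epsilon=\frac1D+\Big\{\frac{\log(4D^2/\alpha)}{2D}\Big\}^{1/2},\qquad
\bar\pi(c)=\sup\big\{G'(\{c\}):\|G'*\Phi-\hat F\|_\infty<\epsilon\big\}.
\]
The supremum is over probability distributions $G'$, and is zero if none qualifies. Thus $\bar\pi(c)$ bounds the fraction of taxa that could be tied at compositional LFC $c$.

Let $\mathcal B$ be the class of finite unions of open intervals, including the empty set. If $B\in\mathcal B$ has $K(B)$ components, put
\[
\bar V_c(B)=\bar\pi(c)P_c(B)+2\epsilon K(B).
\]
Call a finitely supported distribution $\rho$ on $\mathcal B$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sup_{c\in\R}\ \sum_B\rho(B)\frac{\bar V_c(B)}{\hat F(B)\vee D^{-1}}<\alpha\Big(1-\frac1D\Big).
\end{equation}
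The point mass at $\emptyset$ is always admissible. Our procedure $R^\star$ has three steps.
\begin{enumerate}
\item Choose a mode estimate $\hat c$ with $\bar\pi(\hat c)\ge\sup_c\bar\pi(c)-1/D$.
\item Choose an admissible $\rho$ whose \emph{score} $\sum_B\rho(B)\{\hat F(B)-\bar V_{\hat c}(B)\}$ is within $1/D$ of the supremum over admissible distributions.
\item Draw $B$ from $\rho$ and report $R^\star=\{d:X_d\in B\}$.
\end{enumerate}
Any measurable choices will do. They exist because the strict inequalities let us restrict to rational $\hat c$, endpoints and weights. Adding one number to all $X_d$ changes neither the admissible lists nor their scores, so the procedure can be run on centered log-ratio estimates.

The mode enters the score but not the constraint \eqref{eq:admissible}. Sparsity is therefore used only to gain power.

\begin{theorem}\label{thm:valid}
In model \eqref{eq:model}, $R^\star$ is graceful at level $\alpha$ for every $D\ge3$.
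\end{theorem}

\subsection{Optimal Power}

For $G$ as in \eqref{eq:G}, let $\Pi_\alpha(G)$ be the supremum of
\[
\sum_B\rho(B)\,\frac{F(B)-\pi_0P_0(B)}{1-\pi_0}
\]
over finitely supported distributions $\rho$ on $\mathcal B$ that satisfy
\begin{equation}\label{eq:program}
G(\{c\})\sum_{B\ne\emptyset}\rho(B)\frac{P_c(B)}{F(B)}\le\alpha\qquad\text{for every }c .
\end{equation}
There is one constraint for each atom of $G$.

\begin{theorem}\label{thm:frontier}
In model \eqref{eq:model}--\eqref{eq:G}, fix $\alpha$ and $G$ and let $D\to\infty$. Every sequence of graceful procedures satisfies $\limsup\TPR(R)\le\Pi_\alpha(G)$. If $G(\{c\})<\pi_0$ for all $c\ne0$, then $\TPR(R^\star)\to\Pi_\alpha(G)$.
\end{theorem}

\begin{corollary}\label{cor:oracle}
Suppose also that $H$ has no atoms. Let $R^{\mathrm{or}}$ be any sequence of procedures that may use the true $\theta^\perp$ and $G$, and whose FDR under \eqref{eq:G} is at most $\alpha$. Then
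\[
\limsup\TPR(R^{\mathrm{or}})\le\lim\TPR(R^\star).
\]
\end{corollary}

The corollary holds for every $\pi_0\in(0,1)$, including cases in which the mode of the estimated LFCs lies far from the unchanged taxa. The data cannot confirm the sparsity assumption. For these distributions they can confirm that its failure would not inflate the FDR.

\section{How Dispersed Must the Effects Be?}\label{sec:dispersion}

Proposition~\ref{prop:limits} and Corollary~\ref{cor:oracle} describe two extremes. With finitely many taxa, a continuous $H$ cannot be distinguished from certain discrete distributions, and a graceful procedure must be valid for those too. We now let $H$ and $\alpha$ depend on $D$. In both settings below, the procedure of Benjamini and Hochberg (1995) with known scale has TPR tending to one. Any loss is thus the price of being graceful.

\paragraph{Small standard errors}
Suppose the effects have a fixed density $h$ on the log scale and the standard error is $\sigma=1/L$. In the units of \eqref{eq:model}, $H$ is the law of $LZ$ with $Z\sim h$.

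\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:model}--\eqref{eq:G} with this $H$, where $h$ is bounded, compactly supported and has finitely many discontinuities. Suppose that
\[
\frac{L}{\sqrt{\log D}}\to\infty,\qquad L=D^{o(1)},\qquad \frac{\alpha L\sqrt{\log D}}{2\pi}\to\kappa\in(0,\infty).
\]
Then every sequence of graceful procedures $R$ satisfies the first inequality below, and $R^\star$ satisfies the second:
\[
\limsup\TPR(R)\le\int\min\{h(z),\kappa\}\,dz,\qquad
\liminf\TPR(R^\star)\ge\min\Big\{1,\frac{\kappa}{\|h\|_\infty}\Big\}.
\]
In particular, graceful procedures with TPR tending to one exist if and only if $\kappa\ge\|h\|_\infty$. For uniform $h$ the two bounds agree at every $\kappa$.
\end{theorem}

Here $\|h\|_\infty$ is the essential supremum, and the hypotheses imply $\alpha\log D\to0$. The constant has a simple source. The data cannot exclude that the effects lie on a grid with spacing just below $2\pi/\sqrt{\log D}$ standard errors, and any grid point could be the true zero.

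As an illustration, Gu et al.\ (2025) simulate $400$ taxa with effect magnitudes $1+5\,\mathrm{Beta}(1,3)$. With $80\%$ positive effects, $\|h\|_\infty=0.48$. At $\alpha=0.05$ the threshold corresponds to a standard error of about $0.04$. This figure is only indicative, since the theorem is asymptotic.

\paragraph{Narrow ranges of effects}
For effects confined to an interval of length $L>0$ standard errors, define
\[
m=1+\frac{\log D}{\log(1+\sqrt{\log D}/L)} .
\]
This is the order of the number of components needed to approximate such Gaussian mixtures to accuracy $1/D$ (Ma et al., 2024). It plays the role of $J$ in Proposition~\ref{prop:limits}(c).

\begin{theorem}\label{thm:order}
Assume \eqref{eq:model}--\eqref{eq:G}.
\begin{enumerate}
\item[(a)] If $H$ is supported in an interval of length $L$, then for every $D\ge3$ every graceful procedure satisfies $\TPR(R)\le P(R\ne\emptyset)\le8\alpha m+1/D$.
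\item[(b)] Let $\pi_0>1/2$ and let $H$ be uniform on $[A,A+L]$, with $A\ge\sqrt{\log D}$ and $A+L+1/\alpha=D^{o(1)}$. Then $\TPR(R^\star)\ge\min\{1,\alpha m/C\}-o(1)$ for an absolute constant $C$.
\end{enumerate}
\end{theorem}

If $L=D^{-\gamma}$ with $\gamma>0$, then $m\to1+1/\gamma$. In the setting of (b), for small fixed $\alpha$, the narrowest range that permits full power is therefore $D^{-\gamma}$ with $\gamma$ of order $\alpha$. The FDR level appears in the exponent.

\section{Discussion}\label{sec:discussion}

A scale assumption serves two purposes in differential abundance analysis. It determines the signs and sizes of the changes, and Proposition~\ref{prop:limits} shows that it cannot be removed from this role. It also supports FDR control for the list of changed taxa. In that role it can be removed, at a cost set by the ties among effects that the data cannot exclude. Benchmarks of robustness to scale misspecification should therefore include systems in which many taxa share one effect.

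Our results have limitations. The guarantee concerns exactly zero LFCs and says nothing about unreported taxa. The optimality results need independent Gaussian errors of known common variance for all taxa, changed or not. Known unequal variances can be equalized by adding noise, which preserves validity but may lose power. We use $R^\star$ to establish what is attainable, and have not implemented it or studied it by simulation. Finally, the two bounds in Theorem~\ref{thm:sharp} can differ below the threshold when $h$ is not uniform. The exact power in that range, and the optimal power for counts at finite depth, remain open.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}\small
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.
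\item Bhaduri, R., Ma, S. and Janson, L. (2025). Compositional covariate importance testing via partial conjunction of bivariate hypotheses. arXiv:2501.00566.
\item Brill, B., Amir, A. and Heller, R. (2022). Testing for differential abundance in compositional counts data, with application to microbiome studies. \emph{Ann. Appl. Stat.} 16. arXiv:1904.08937.
\item Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
\item Gao, Z., Hu, W. and Zhao, Q. (2026). Simultaneous false discovery rate control in location families. arXiv:2605.09525.
\item Gu, W., Chiaromonte, F. and Silverman, J. D. (2025). Sparse Bayesian partially identified models for sequence count data. arXiv:2512.12040.
\item Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. \emph{J. R. Stat. Soc. B} 83, 133--155.
\item Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 1149--1166.
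\item Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70, 461--493.
\item Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\item Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.
\item Mandal, S. et al. (2015). Analysis of composition of microbiomes: a novel method for studying microbial composition. \emph{Microb. Ecol. Health Dis.} 26, 27663.
\item Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM J. Comput.} 37, 267--302.
\item Nie, Y. and Wu, Y. (2023). Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
\item Nixon, M. P. et al. (2022). Scale reliant inference. arXiv:2201.03616.
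\item Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50. arXiv:1912.03109.
\item Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
\item Wang, S. (2023). Robust differential abundance test in compositional data. \emph{Biometrika} 110. arXiv:2101.08765.
\item Zhou, H., He, K., Chen, J. and Zhang, X. (2022). LinDA: linear models for differential abundance analysis of microbiome compositional data. \emph{Genome Biol.} 23, 95.
\end{list}

\section*{Supplementary Section: Lemmas and Proofs}

In model \eqref{eq:model} we take $\theta^\perp=0$. This loses nothing, because translating the data preserves gracefulness and the construction of $R^\star$ commutes with translations. Under \eqref{eq:G}, put $k=(1-\pi_0)D$. The number of changed taxa has mean $k$ and variance at most $D$. Hence, uniformly over procedures,
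\[
\TPR(R)=k^{-1}\,\E|\{d\in R:\theta_d\ne0\}|+o(1).
\]

\begin{lemma}\label{lem:band}
Fix $\theta$ and let $S=\{d:\theta_d=0\}$. With probability at least $1-\alpha/D$,
\begin{equation}\label{eq:good}
\bar\pi(0)\ge|S|/D\qquad\text{and}\qquad|\{d\in S:X_d\in B\}|\le D\bar V_0(B)\quad\text{for all }B\in\mathcal B .
\end{equation}
Under \eqref{eq:G}, also $\|\hat F-F\|_\infty<\epsilon$ with probability at least $1-1/D$.
\end{lemma}

\begin{proof}
Let $X_d$, $d\in I$, be at most $D$ independent variables with continuous distributions. Put $U(x)=\sum_{d\in I}\{1(X_d\le x)-P(X_d\le x)\}$. Choose points at which $\sum_{d\in I}P(X_d\le x)$ equals $1,\dots,|I|-1$. By monotonicity, $\sup|U|$ exceeds the maximum of $|U|$ over these points by at most one. Hoeffding's inequality gives
\[
P(\sup|U|\ge D\epsilon)\le2D\exp\{-2(D\epsilon-1)^2/D\}=\alpha/(2D).
\]
Apply this with $I=\{1,\dots,D\}$ and with $I=S$. On the first good event, the empirical distribution of the $\theta_d$ qualifies in the definition of $\bar\pi$, so $\bar\pi(0)\ge|S|/D$. On the second, each interval $J$ contains at most $|S|P_0(J)+2D\epsilon$ of the $X_d$ with $d\in S$. Summing over the components of $B$ proves \eqref{eq:good}. The last claim is the same inequality for $X_d\overset{\text{iid}}{\sim}F$.
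\end{proof}

The next lemma reduces power calculations for $R^\star$ to exhibiting one good admissible rule. It allows $H$ and $\alpha$ to depend on $D$.

\begin{lemma}\label{lem:reduce}
Assume \eqref{eq:G}. Suppose that for each $\eta>0$ there is $a<\pi_0$ with $P\{\sup_{|c|\ge\eta}\bar\pi(c)\le a\}\to1$. Then $\hat c\to0$ in probability. Suppose also that a nonrandom $\rho_D$ is admissible with probability tending to one and has score at least $(1-\pi_0)p_D-o_P(1)$, where $p_D\in[0,1]$. Then $\TPR(R^\star)\ge p_D-o(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:band}, $\bar\pi(\hat c)\ge\bar\pi(0)-1/D\ge\pi_0-o_P(1)$. This gives $\hat c\to0$. Since $|P_0(B)-P_{\hat c}(B)|\le|\hat c|$, we have $\bar V_0(B)\le\bar V_{\hat c}(B)+|\hat c|+1/D$ for every $B$. On the event \eqref{eq:good}, the number of true discoveries in $B$, divided by $D$, is therefore at least
\[
\hat F(B)-\bar V_{\hat c}(B)-|\hat c|-1/D .
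\]
Average over the chosen $\rho$. When $\rho_D$ is admissible, the score of $\rho$ is at least that of $\rho_D$ minus $1/D$. The number of true discoveries is always nonnegative, so taking expectations gives the result.
\end{proof}

We need two upper bounds on $\bar\pi$, one qualitative and one quantitative.

\begin{lemma}\label{lem:fixed}
Fix $\alpha$ and $G$. For every bounded continuous $u\ge0$,
\[
\sup_cu(c)\bar\pi(c)\le\sup_cu(c)G(\{c\})+o_P(1).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:band}, it suffices to bound $\limsup u(c_D)G_D(\{c_D\})$ for arbitrary nonrandom sequences with $\|G_D*\Phi-F\|_\infty\le2\epsilon$. The characteristic functions of $G_D*\Phi$ converge pointwise to that of $F$. Dividing by the Gaussian characteristic function shows that $G_D\to G$ weakly. Pass to a subsequence with $c_D\to c\in[-\infty,\infty]$. If $c$ is infinite, tightness gives $G_D(\{c_D\})\to0$. Otherwise the portmanteau theorem, applied to small closed intervals about $c$, gives $\limsup G_D(\{c_D\})\le G(\{c\})$.
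\end{proof}

\begin{lemma}\label{lem:fourier}
Assume \eqref{eq:G} with $H$ supported in $[-M,M]$ and $M+1/\alpha=D^{o(1)}$. Fix $\eta>0$. Let $\Psi(t)=\int e^{iut}\mu(du)$ be nonnegative with $\Psi(0)=1$, where $\mu$ is a complex measure on $[-\omega,\omega]$ with total variation $\|\mu\|$, and $\omega\le\sqrt{\log D}$. On the event $\|\hat F-F\|_\infty<\epsilon$, uniformly over such $\Psi$ and over $|c|\ge\eta$,
\[
\bar\pi(c)\le(1-\pi_0)\int\Psi(t-c)\,H(dt)+\|\mu\|\,e^{\omega^2/2}D^{-1/2+o(1)} .
\]
\end{lemma}

\begin{proof}
Let $G'$ qualify in the definition of $\bar\pi$ and put $F'=G'*\Phi$. Then $\|F'-F\|_\infty\le2\epsilon=D^{-1/2+o(1)}$. Outside $I=[-M-\log D,M+\log D]$, for large $D$, the mass of $F$ is at most $1/D$ and that of $F'$ is at most $1/D+4\epsilon$. Integrating by parts on $I$ gives
\[
e^{-u^2/2}\Big|\int e^{iut}(G'-G)(dt)\Big|=\Big|\int e^{iux}(F'-F)(dx)\Big|\le2\epsilon(2+|u||I|)+\frac2D+4\epsilon .
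\]
For $|u|\le\sqrt{\log D}+\pi/\eta$, the right side is at most $D^{-1/2+o(1)}$.

Put $\tilde\Psi(t)=\Psi(t-c)\sin^2\{\pi t/(2c)\}$. This function is nonnegative, equals one at $c$ and vanishes at zero. It is the Fourier transform of a measure of total variation at most $\|\mu\|$ supported on $|u|\le\omega+\pi/\eta$. Also $e^{(\omega+\pi/\eta)^2/2}=e^{\omega^2/2}D^{o(1)}$. Hence
\[
G'(\{c\})\le\int\tilde\Psi\,dG'\le\int\tilde\Psi\,dG+\|\mu\|e^{\omega^2/2}D^{-1/2+o(1)} .
\]
Finally, $\int\tilde\Psi\,dG\le(1-\pi_0)\int\Psi(t-c)H(dt)$.
\end{proof}

We will apply this to the Fej\'er kernel
\begin{equation}\label{eq:fejer}
\Psi(t)=\Big\{\frac{\sin(\omega t/2)}{\omega t/2}\Big\}^2=\int_{-\omega}^{\omega}e^{iut}\Big(1-\frac{|u|}\omega\Big)\frac{du}{\omega},
\qquad\|\mu\|=1,\qquad\int\Psi=\frac{2\pi}\omega .
\end{equation}
The last lemma supplies the hidden grid. Write $\phi_v$ for the $\mathcal N(0,v)$ density.

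\begin{lemma}\label{lem:lattice}
Fix $v>0$, let $\omega\to\infty$ and put $\Delta=2\pi/\omega$. Let $\Gamma_s$ be the distribution on $\Delta\mathbb Z$ with weights proportional to $\phi_v(t-s)$. Uniformly in $s$ and $x$, the density of $\Gamma_s*\Phi$ at $x$ is
\[
\phi_{v+1}(x-s)\big\{1+O(e^{-v\omega^2/(2v+2)})\big\}.
\]
\end{lemma}

\begin{proof}
For fixed $w>0$, Poisson summation gives, uniformly in $a$,
\[
\Delta\sum_{t\in\Delta\mathbb Z}\phi_w(t-a)=1+2\sum_{j\ge1}e^{-wj^2\omega^2/2}\cos(j\omega a)=1+O(e^{-w\omega^2/2}).
\]
Apply this with $w=v$ to the normalizing constant. Then apply it with $w=v/(v+1)$ to the identity $\phi_v(t-s)\phi_1(x-t)=\phi_{v+1}(x-s)\phi_{v/(v+1)}(t-a)$, where $a=(s+vx)/(v+1)$.
\end{proof}

We can now prove the results in the main text.

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
The systems with LFCs $\theta-c\mathbf 1_D$ all give the same law of the data. For (a), take $c=\theta_d$. For (b), every negative sign is wrong when $c<\min_d\theta_d$, and every positive sign is wrong when $c>\max_d\theta_d$. The two error proportions sum to $1(R\ne\emptyset)$. For (c), use $\sum_j\FDP_{c_j}=1(R\ne\emptyset)$ and \eqref{eq:allc}.
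\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deep}]
By Hoeffding's inequality, $\theta^\parallel_d\in C_d$ for all $d$ with probability at least $1-\alpha/(2\lambda)$. On this event the sets of all unchanged taxa contain $-\theta^\perp$. At most one unchanged taxon is then reported, so $\FDP_0\le\alpha/2$. The FDR is therefore at most $\alpha$. If at least two taxa are unchanged, none is reported on this event. As $\lambda\to\infty$, each $C_d$ shrinks to $\theta_d^\parallel$, so every changed taxon is isolated with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
On the event \eqref{eq:good}, the list defined by $B$ has $\FDP_0\le\bar V_0(B)/\{\hat F(B)\vee D^{-1}\}$, simultaneously for all $B$. By \eqref{eq:admissible}, the average over the chosen $\rho$ is at most $\alpha(1-1/D)$. The complementary event contributes at most $\alpha/D$.
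\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Upper bound.} Let $\ell_c(x)=P(\theta_d=c\mid X_d=x)$. This function is continuous, takes values in $[0,1]$, and satisfies $\int_B\ell_c\,dF=G(\{c\})P_c(B)$. For a finite measure $\nu$ put
\[
r_c(\nu)=\frac{\int\ell_c\,d\nu}{\nu(\R)},\qquad r_c(0)=0,\qquad p(\nu)=\frac{\int(1-\ell_0)\,d\nu}{1-\pi_0}.
\]
In the weak topology, $p$ is continuous and $r_c$ is lower semicontinuous. Let $\nu_D=D^{-1}\sum_{d\in R}\delta_{X_d}$. Given $X$, the list $R$ is independent of $\theta$. Hence $\E r_c(\nu_D)=\E\,\FDP_c\le\alpha$ and $\TPR(R)=\E p(\nu_D)+o(1)$.

Since $\nu_D\le\hat F$ and $\E\hat F=F$, the laws of $\nu_D$ are tight. Choose a subsequence that realizes $\limsup\TPR(R)$ and along which $\nu_D$ converges in law to a random measure $\nu$. Since $\hat F\to F$, we have $\nu\le F$. Moreover $\E r_c(\nu)\le\alpha$ for every $c$, and $\E p(\nu)=\limsup\TPR(R)$.

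It remains to approximate $\nu$ by sets. The restrictions $F|_B$, for $B\in\mathcal B$ with rational endpoints, are weakly dense in $\{\nu:\nu\le F\}$. To see this, partition the line finely and choose in each cell a subinterval whose $F$-mass is close to the $\nu$-mass of the cell. On $\{\nu\le F\}$ we have $\int\ell_c\,d\nu\le G(\{c\})$, and only finitely many atoms exceed any given positive mass. So on this set, weak convergence implies convergence of $\int\ell_c\,d\nu$ uniformly in $c$.

Fix $\eta>0$. For each $\nu\ne0$, let $B(\nu)$ be the first such set, in a fixed enumeration, with
\[
|p(F|_{B})-p(\nu)|\le\eta,\qquad\sup_c|r_c(F|_B)-r_c(\nu)|\le\eta .
\]
Put $B(0)=\emptyset$. In the law of $B(\nu)$, keep finitely many sets of total probability at least $1-\eta$, multiply their probabilities by $\alpha/(\alpha+\eta)$, and give the remaining mass to $\emptyset$. The result satisfies \eqref{eq:program}. As $0\le p\le1$ on $\{\nu\le F\}$,
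\[
\Pi_\alpha(G)\ge\frac{\alpha}{\alpha+\eta}\{\E p(\nu)-2\eta\}.
\]
Let $\eta\to0$.

\emph{Attainment.} The hypothesis gives $\sup_{c\ne0}G(\{c\})<\pi_0$, because this supremum is attained. Lemma~\ref{lem:fixed} with $u(c)=\min(1,|c|/\eta)$ verifies the first condition of Lemma~\ref{lem:reduce}, so $\hat c\to0$. With $u=1$ it gives $\bar\pi(\hat c)\le\pi_0+o_P(1)$. Thus for each fixed $B$,
\[
\hat F(B)-\bar V_{\hat c}(B)\ge F(B)-\pi_0P_0(B)-o_P(1).
\]
Let $\rho$ satisfy \eqref{eq:program}, and put $\rho'=(1-\eta)\rho+\eta\delta_\emptyset$. Apply Lemma~\ref{lem:fixed} with $u(c)=\sum_{B\ne\emptyset}\rho(B)P_c(B)/F(B)$. It shows that the left side of \eqref{eq:admissible} for $\rho'$ is at most $(1-\eta)\alpha+o_P(1)$. By Lemma~\ref{lem:reduce}, $\liminf\TPR(R^\star)$ is at least $1-\eta$ times the value of $\rho$. Let $\eta\to0$ and take the supremum over $\rho$. By Theorem~\ref{thm:valid} the upper bound applies to $R^\star$, so the limit is $\Pi_\alpha(G)$.
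\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
If $H$ has no atoms, then $\ell_c=0$ for all $c\ne0$. The proof of the upper bound then uses only $\E\,\FDP_0\le\alpha$ under \eqref{eq:G}. It therefore applies to $R^{\mathrm{or}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The hypotheses give $\alpha\to0$ and $1/\alpha=D^{o(1)}$. Fix a small $\eta>0$.

\emph{An indistinguishable distribution.} Since $h$ is Riemann integrable, there are finitely many disjoint open intervals $O_i$, compact intervals $I_i\subset O_i$, and constants $\beta_i>0$ such that $h\ge\beta_i$ on $O_i$ and $1-\eta\le\sum_i\beta_i|I_i|<1$. Put $v=1/\eta$ and
\[
h_L(t)=\frac{h(t/L)}L,\qquad b_i(t)=\frac{\beta_i}{L}\int_{LI_i}\phi_v(t-s)\,ds,\qquad b=\sum_ib_i .
\]
We have $\sum_ib_i1_{LO_i}\le h_L$. The mass of $b_i$ outside $LO_i$ is $O(e^{-aL^2})$ for some $a>0$. As $L^2/\log D\to\infty$, it follows that $\int(b-h_L)_+=o(1/D)$. Let $r$ be the multiple of $(h_L-b)_+$ with $\int r=1-\int b\le\eta$. Then $b+r$ is a probability density and $\|h_L-b-r\|_1\le2\int(b-h_L)_+=o(1/D)$. Replacing $h_L$ by $b+r$ changes the law of $X$ by $o(1)$ in total variation.

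Now take $\omega=(1+\eta)\sqrt{\log D}$. In each $b_i$, replace $\phi_v(\cdot-s)$ by the distribution $\Gamma_s$ of Lemma~\ref{lem:lattice}. Keep $r$ and the atom at zero, and call the resulting LFC distribution $G'$. Since $v\omega^2/(v+1)=(1+\eta)\log D$, the marginal density of $X_d$ changes by a factor $1+O(D^{-(1+\eta)/2})$. The squared Hellinger distance for one taxon is therefore $O(D^{-1-\eta})$. So the laws of $X$ under $G$ and $G'$ differ by $o(1)$ in total variation, and
\begin{equation}\label{eq:transfer}
\TPR(R)\le\E_G|R|/k+o(1)\le\E_{G'}|R|/k+o(1).
\end{equation}

\emph{Counting discoveries under $G'$.} Label each taxon by the component from which its LFC was drawn. The expected number of reported taxa with LFC zero is at most $D\,\E\,\FDP_0\le\alpha D=o(k)$. Component $r$ contributes at most $\eta k$. Since $\FDP_0\to0$ in probability and at most $k\{1+o_P(1)\}$ taxa change, $|R|\le(1+\eta)k$ with probability tending to one.

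Component $i$ has $k\beta_i|I_i|$ taxa in expectation. As $v$ is fixed and $L\to\infty$, all but $o(k)$ of them, in expectation, have LFCs in $LI_i\cap\Delta\mathbb Z$. This set has at most $L|I_i|/\Delta+1$ points. On the event $|R|\le(1+\eta)k$, the number of reported taxa at one such point $c$ is at most $(1+\eta)k\,\FDP_c$. By \eqref{eq:allc} and $\alpha L/\Delta\to(1+\eta)\kappa$, component $i$ contributes at most
\[
k|I_i|\min\{\beta_i,(1+\eta)^2\kappa\}+o(k)
\]
to $\E_{G'}|R|$. Summing over $i$ and using \eqref{eq:transfer} gives
\[
\limsup\TPR(R)\le\eta+(1+\eta)^2\int\min(h,\kappa).
\]
Let $\eta\to0$.

\emph{Attainment.} Use Lemma~\ref{lem:fourier} with the kernel \eqref{eq:fejer} and $\omega=(1-\eta)\sqrt{\log D}$. The error term is at most a negative power of $D$, hence $o(\alpha)$. For each fixed $\eta'>0$, with probability tending to one,
\[
\sup_{|c|\ge\eta'}\bar\pi(c)\le(1-\pi_0)\frac{2\pi\|h\|_\infty}{L\omega}+o(\alpha)
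=\alpha\Big\{\frac{(1-\pi_0)\|h\|_\infty}{(1-\eta)\kappa}+o(1)\Big\}.
\]
This tends to zero, so the first condition of Lemma~\ref{lem:reduce} holds.

Let $B=\{x:|x|>\eta L\}$ and $q=P(|Z|>\eta)$. Then $\hat F(B)\to(1-\pi_0)q$ in probability. Both $\sup_{|c|\le1}P_c(B)$ and $\epsilon$ are $o(\alpha)$. Fix any positive $p<\min\{1,(1-\eta)q\kappa/\|h\|_\infty\}$. The rule $p\delta_B+(1-p)\delta_\emptyset$ is admissible with probability tending to one, and its score tends to $(1-\pi_0)pq$. Lemma~\ref{lem:reduce} gives $\liminf\TPR(R^\star)\ge pq$. Let $p$ increase to its bound, and then let $\eta\to0$, so that $q\to1$.

Finally, $\int\min(h,\kappa)<1$ exactly when $\kappa<\|h\|_\infty$. For uniform $h$ this integral equals $\min(1,\kappa/\|h\|_\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Put $s=\sqrt{\log D}/L$.

\emph{Part (a).} Divide the interval into $b$ equal pieces. On each piece, replace $H$ by its Gauss quadrature with at most $n$ nodes. This is a positive measure on the closed piece with the same moments of orders $0,\dots,2n-1$. The resulting LFC distribution $G'$ has at most $bn+1$ support points.

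Expand $\phi_1(x-t)$ in $t$ about the center of a piece, through order $2n-1$. The Hermite polynomial of order $j$ has Gaussian second moment $j!$, so $\|\phi_1^{(j)}\|_1\le\sqrt{j!}$. The remainder therefore has $L^1$ norm in $x$ at most
\[
\zeta=\frac{\{L/(2b)\}^{2n}}{\sqrt{(2n)!}}\le\Big(\frac{eL^2}{8b^2n}\Big)^n .
\]
The polynomial terms cancel between $G$ and $G'$. So the laws of $X$ differ by at most $D\zeta$ in total variation. Proposition~\ref{prop:limits}(c), applied under $G'$, gives
\[
P_G(R\ne\emptyset)\le(bn+1)\alpha+D\zeta .
\]

If $s\ge1$, take $b=1$ and $n=\lceil2\log D/\log(1+s)\rceil$. Then $eL^2/(8n)\le e\log(1+s)/(16s^2)\le1/(1+s)$. Hence $\zeta\le D^{-2}$, and $bn+1\le2m$.

If $s<1$, take $b=\lceil1/s\rceil$ and $n=\lceil2\log D/\log2\rceil$. Each piece has length at most $\sqrt{\log D}$, so the calculation for $s=1$ gives $\zeta\le D^{-2}$. Also $bn\le8(\log D)/s\le8(m-1)$. This proves (a).

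\emph{Part (b).} We first show that there is an absolute constant $C_1$ such that, for each fixed $\eta>0$, with probability tending to one,
\begin{equation}\label{eq:tie}
\sup_{|c|\ge\eta}\bar\pi(c)\le(1-\pi_0)\min(1,C_1/m)+o(\alpha).
\end{equation}
Lemma~\ref{lem:fourier} with $\Psi=1$ gives the bound with $1$ in place of the minimum. This also settles the case $m<17$.

If $s<1$, use \eqref{eq:fejer} with $\omega=\frac12\sqrt{\log D}$. Then $\int\Psi(t-c)H(dt)\le4\pi s/\log D\le C_1/m$, and the error term is $o(\alpha)$.

Suppose now that $s\ge1$ and $m\ge17$. Let $n$ be the largest odd integer at most $(m-1)/16$. Let $T_n$ be the Chebyshev polynomial and put $Q(y)=T_n(y)/(ny)$. Then $Q$ is a polynomial with $|Q(0)|=1$, and
\[
|Q(y)|\le\min\{1,1/(n|y|)\}\quad(|y|\le1),\qquad|Q(y)|\le(2|y|)^n\quad(|y|\ge1).
\]
Given $c$, let $w\ge L/2$ be the largest distance from $c$ to a point of $[A,A+L]$. Put $\gamma=1/\max(w,\sqrt{\log D})$ and
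\[
\Psi(t)=Q\Big(\frac{\sin\gamma t}{\gamma w}\Big)^2 .
\]
For $|t|\le w$, the argument of $Q$ has modulus between $|t|/(2w)$ and $1$. Thus $\Psi(t)\le\min\{1,4w^2/(nt)^2\}$ there. If $w\le2L$, this gives $\int\Psi(t-c)H(dt)\le8w/(nL)\le16/n$. If $w>2L$, every point of the support is at distance at least $w/2$ from $c$, and the integral is at most $16/n^2$. Both bounds are at most $C_1/m$.

It remains to bound the error term. For all real $t$ the argument of $Q$ has modulus at most $2s$, so
\[
\sup\Psi\le(4s)^{2n}\le(1+s)^{4n}\le D^{1/4}.
\]
The function $\Psi$ is a trigonometric polynomial in $\gamma t$ of degree at most $2n$. Hence $\|\mu\|\le(4n+1)D^{1/4}$, and we may take $\omega=2n\gamma\le\frac14\sqrt{\log D}$. The error term in Lemma~\ref{lem:fourier} is at most $D^{1/4+1/32-1/2+o(1)}=o(\alpha)$. This proves \eqref{eq:tie}.

Since $\pi_0>1/2$, \eqref{eq:tie} verifies the first condition of Lemma~\ref{lem:reduce}. Let $B=(A/2,\infty)$. Then $\hat F(B)\to1-\pi_0$ in probability, and $\sup_{c\le1}P_c(B)\le D^{-1/8+o(1)}=o(\alpha)$. Put $p_D=\min\{1,\alpha m/(2C_1)\}$. For the rule $p_D\delta_B+(1-p_D)\delta_\emptyset$, the left side of \eqref{eq:admissible} is at most $\alpha\{1/2+o_P(1)\}$, and the score is $(1-\pi_0)p_D-o_P(1)$. Lemma~\ref{lem:reduce} gives (b) with $C=2C_1$.
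\end{proof}

\end{document}
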